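# The number of independent speckles produced by $N$ random phases

Claude

*Autonomous unpublished manuscript*

**Abstract**

*In the random phase model, a speckle pattern is generated by $N$ independent phases. The central limit theorem describes the intensities in any fixed number of pixels. A security proof for a key derived from speckle needs more: a lower bound on the joint entropy of all the pixels used, whose number may be as large as $N$.*

*We consider a fixed number of challenges, each described by a deterministic unitary matrix (lossless optics, one pixel per mode). A camera reads randomly chosen pixels, on average $\theta N$ in total. We prove that the recorded intensities can be coupled to independent exponential variables, with vanishing mean error per pixel, if and only if $\theta\le1$ and the matrices are delocalised relative to the source and to each other. This includes all $N$ Fourier intensities of $N$ random phases. Under these conditions we obtain the entropy per pixel for detectors of finite resolution, and a provably achievable key length when the phases are perturbed. For $\theta<1$, the readings allow neither a prediction of the response to a new delocalised challenge nor an estimate correlated with the source.*

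**Keywords:** physical unclonable function, speckle, random phase model, entropy, key extraction, phase retrieval

## 1 Introduction

### 1.1 Counting independent speckles

An optical token answers a challenge, such as an illumination pattern, with a speckle image from which a key can be derived [2]. Its security depends on the entropy of a response and on how much of the response data is independent [3].

Škorić [1] studied the entropy in the random phase model, where light leaves the token from $N$ regions with unit amplitudes and independent phases. He took these phases, rather than a Gaussian field at the camera, as the degrees of freedom. A perturbation of strength $q$ then leaves $N\ln(\pi/q)$ nats of reproducible information in the source. To estimate how much is measured, he approximated the Gabor coefficients of the image by a Gaussian vector. This bounds their entropy from above, as do the compression experiments of [4]. A guarantee of secrecy requires a bound from below.

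Clearly $N$ phases cannot produce more than $N$ independent intensities. We show that asymptotically they do produce $N$, even when the pixels are spread over several challenges. This does not follow from a central limit theorem for the field. The $N$ complex amplitudes of one response lie on an $N$-dimensional torus in $\mathbb R^{2N}$, and their distance from a Gaussian vector is of order one per pixel.

### 1.2 Earlier work

For the Fourier transform of independent variables, finitely many intensities and the empirical distribution of all intensities are well understood [5, 6]. Neither determines the joint entropy. Treating all autocorrelations of a random sequence as independent, or replacing the Fourier matrix by a random matrix, is a long-standing heuristic [7, 8].

Information-theoretic thresholds for phase retrieval are known for Gaussian matrices [9, 10], and for Haar matrices with a signal uniform on the sphere [11]. Replica predictions cover other unitarily invariant models [12]. For structured matrices with entries of size at most $N^{-1/2+o(1)}$, iterative algorithms behave as they do for random matrices [13, 14]. Such results do not constrain arbitrary estimators, and the universality of the information-theoretic limits is posed as an open problem in [15].

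We borrow the subtraction of mean derivatives from orthogonal approximate message passing [16], the use of alternating centred products from free probability, and a form of Stein's method from [17]. The link between relaxation and reconstruction on sparse graphs [18] is an antecedent of Section 4.

### 1.3 Contributions and outline

- In Section 2 we state the main theorem, a necessary and sufficient condition for independence in the unitary model, and prove necessity.
- In Section 3 we find the statistics of fields that are repeatedly propagated and processed pixel by pixel. Only delocalisation is assumed, with no rate.
- In Section 4 we prove sufficiency by showing that a diffusion on the sources compatible with the data forgets its starting point.
- In Section 5 we derive the consequences for entropy, key length and unpredictability.

## 2 The random phase model with several challenges

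### 2.1 Motivation and definitions

The source is $\alpha\in\mathbb C^N$, where $\alpha_a=e^{i\varphi_a}$ and the phases are independent and uniform. Challenge $\ell\in\{1,\dots,L\}$ is a deterministic unitary $N\times N$ matrix $U_\ell$. It produces the intensities
$$I_{\ell k}=|(U_\ell\alpha)_k|^2 .$$
We put $U_0=1$ and call $U_\ell v$ the *view* of a vector $v$ in *plane* $\ell$. Plane 0 is the source plane. The number $L$ is fixed and $N\to\infty$.

For a matrix $W$ let $\delta(W)=N^{-1}\sum_{a,b}|W_{ab}|^4$. The challenges are *delocalised* if
$$\delta(U_\ell U_{\ell'}^*)\to0\qquad(0\le\ell<\ell'\le L).\tag{1}$$

For example, take a square source of $n\times n$ regions with spacing $d$, and $n\times n$ pixels at distance $z$ with pitch $\lambda z/(nd)$. The normalised Fresnel propagator $F$ is the two-dimensional discrete Fourier transform, up to diagonal phase factors, so $\delta(F)=1/N$. Illuminating a thin token through phase masks $D_\ell$ gives $U_\ell=FD_\ell$. For independent uniform masks, the expectation of each quantity in (1) is at most $2/N$.

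Each pixel of response $\ell$ is read with a fixed probability $\theta_\ell\in(0,1]$, independently of everything else. Put $\theta=\sum_\ell\theta_\ell$. The *record* $J$ has $J_{\ell k}=I_{\ell k}$ if the pixel is read and $J_{\ell k}=-1$ otherwise. The *ideal record* $J^*$ is defined in the same way from independent exponential intensities of mean 1.

### 2.2 The main theorem

**Theorem 1.** *The following are equivalent.*

*(a) The records can be coupled so that $N^{-1}\,\mathbb E\sum_{\ell,k}|J_{\ell k}-J^*_{\ell k}|\to0$.*

*(b) The challenges are delocalised and $\theta\le1$.*

The case $L=\theta=1$ concerns one complete image. It also says something about holograms. Through any delocalised unitary system, a phase-only source can reproduce a typical target of $N$ independent exponential intensities with vanishing relative error.

### 2.3 Necessity of the conditions

Assume (a). The entries have bounded fourth moments, so the mean square error per pixel also vanishes. Averaging over the phases gives
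$$\operatorname{Cov}(I_{\ell k},I_{\ell'j})=w_{kj}-v_{kj},$$
where
$$w_{kj}=|(U_\ell U_{\ell'}^*)_{kj}|^2,\qquad v_{kj}=\sum_a|(U_\ell)_{ka}|^2|(U_{\ell'})_{ja}|^2 .$$
The function $f(x)=(x-1)1_{x\ge0}$ is Lipschitz on $\{-1\}\cup[0,\infty)$. Hence $N^{-1}\sum_k\mathbb Ef(J_{\ell k})^2=\theta_\ell(1-\delta(U_\ell))$ tends to its ideal value $\theta_\ell$. So $\delta(U_\ell)\to0$.

For distinct $\ell,\ell'\ge1$, the matrix $w$ is doubly stochastic and has operator norm 1. Thus $N^{-1}\sum w_{kj}\mathbb Ef(J_{\ell k})f(J_{\ell'j})\to0$, which says that $N^{-1}\sum w_{kj}(w_{kj}-v_{kj})\to0$. Since $\sum v_{kj}^2\le N\delta(U_\ell)$, this proves (1).

Now suppose $\theta>\theta'>1$, and round the phases to precision $\epsilon$. Every possible record is within $\ell^1$ distance $2L\epsilon N$ of one of at most $2^{LN}(7/\epsilon)^N$ vectors. With probability tending to 1, the ideal record has $M\ge\theta'N$ read pixels. Given their positions, it falls in a given $\ell^1$ ball of radius $rN$ with probability at most
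$$(2rN)^M/M!\le(2er)^{\theta'N}\qquad(2er<1).$$
Take $r=(2L+1)\epsilon$ with $\epsilon$ small. A union bound shows that, with probability tending to 1, $J^*$ is at distance at least $\epsilon N$ from every possible record. This contradicts (a). ∎

In Sections 3 and 4 we assume (b). Constants $C$ never depend on $N$.

## 3 Statistics of propagated fields

### 3.1 Diffuse matrices

We identify $\mathbb C$ with $\mathbb R^2$. A real-linear map of $\mathbb C^N$ is then an $N\times N$ array of real $2\times2$ blocks. We write $|\cdot|$ for Euclidean and Frobenius norms, and $^{\mathsf T}$ for the real adjoint.

A random matrix $W$ is *diffuse* if its operator norm is at most $C$ and $\mathbb E\delta(W)\to0$. Sums and adjoints of diffuse matrices are diffuse, and so are their products with bounded block-diagonal matrices. A diffuse matrix satisfies $N^{-1}\sum_k\mathbb E|W_{kk}|\to0$.

**Lemma 2.** *Let $M_0,\dots,M_m$ be deterministic and diffuse. Let $D_j=\operatorname{diag}(d^j_1,\dots,d^j_N)$ have uniformly bounded blocks. Suppose that the vectors $d^j$ are smooth $C$-Lipschitz functions of a common standard Gaussian vector, and that $N^{-1}\sum_k|\mathbb Ed^j_k|\to0$. Then $M_0D_1M_1\cdots D_mM_m$ is diffuse.*

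The proof is in Appendix A. The $D_j$ need not be independent.

### 3.2 Gaussian schemes

A smooth function $f:\mathbb C^n\to\mathbb C$ is *admissible* if its derivatives of each positive order are bounded and $f(e^{i\vartheta}z)=e^{i\vartheta}f(z)$. A partial derivative $d=\partial_if$ is a real $2\times2$ matrix satisfying
$$d(e^{i\vartheta}z)=e^{i\vartheta}d(z)e^{-i\vartheta}.\tag{2}$$
Under a rotation-invariant law, the mean of a function satisfying (2) commutes with rotations. It is therefore multiplication by a complex number.

A *scheme* is a finite list of random vectors, defined by rules that do not depend on $N$. Each member $z$ is of one of two kinds.

- It is an *input*: a fresh standard complex Gaussian vector.
- It is *born in plane $\ell$*: $U_\ell z=f(U_\ell z^1,\dots,U_\ell z^n)$ entry by entry. Here $f$ is admissible, the $z^i$ are earlier members not born in plane $\ell$, and $\mathbb E\,\partial_if(Z_\ell)=0$ for all $i$.

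The *limit vector* $Z_\ell$ is circular Gaussian, with one coordinate for each member not born in plane $\ell$. Its covariance is defined recursively. Inputs have variance 1. Two members born in the same plane $\ell'$, from $f$ and $f'$, have covariance $\mathbb Ef(Z_{\ell'})\overline{f'(Z_{\ell'})}$. All other covariances vanish.

Let $Z_{\ell,k}$ collect the $k$th entries of the actual views of these members in plane $\ell$. A *multiplier* of plane $\ell$ is a matrix $U_\ell^*\operatorname{diag}(d(Z_{\ell,k}))U_\ell$, where $d$ is smooth, bounded, Lipschitz and satisfies (2). It is *centred* if $\mathbb Ed(Z_\ell)=0$.

A *word* is a product of centred multipliers in which neighbours belong to different planes. It *starts* in the plane of its leftmost factor. A complex number counts as an empty word.

**Proposition 3.** *For every scheme and every plane $\ell$:*

*(i) $N^{-1}\sum_k|\mathbb E\psi(Z_{\ell,k})-\mathbb E\psi(Z_\ell)|\to0$ for continuous $\psi$ of polynomial growth.*

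*(ii) If neither of the words $W,W'$ starts in plane $\ell$, then $U_\ell WW'^{\mathsf T}U_\ell^*$ is a complex constant $c$ plus a diffuse matrix. We have $c=0$ unless both words are empty or both start in the same plane.*

*Proof.* All members are $C$-Lipschitz functions of the inputs. They have mean zero by rotation invariance. Thus their entries have uniformly bounded moments in every plane.

We first show that (i) implies (ii) for the same scheme. By (i), centred multipliers satisfy the hypotheses of Lemma 2. So a nonempty word, viewed in plane $\ell$, is diffuse unless it is a single multiplier of that plane. To see this, remove any end factors belonging to plane $\ell$, and apply (1) and Lemma 2 to the rest.

Suppose the two middle factors of $WW'^{\mathsf T}$ belong to the same plane. Split their product into a centred multiplier and a complex number. The first part gives a word. The second gives a shorter product of the same form, on which we repeat the step. Every nonempty word obtained begins in the starting plane of $W$ or ends in that of $W'$. It is therefore diffuse in plane $\ell$. A number remains only if the two words have the same sequence of planes. This proves (ii).

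We prove (i) for all schemes by induction on the depth, meaning the longest chain of births. At depth zero it is exact.

Let $\xi$ denote all inputs, and put $\xi^\kappa=\kappa\xi+\sqrt{1-\kappa^2}\,\xi'$ with $\xi'$ an independent copy. In real coordinates, the Gaussian covariance identity gives
$$\mathbb E[Z_{\ell,k}\psi(Z_{\ell,k})]=\mathbb E[\Gamma_k\nabla\psi(Z_{\ell,k})],$$
$$\Gamma_k=\frac12\int_0^1\nabla Z_{\ell,k}(\xi^\kappa)\,\nabla Z_{\ell,k}(\xi)^{\mathsf T}\,d\kappa .$$
By the chain rule, the Jacobian of a born member with respect to an input is a sum of words starting in its plane of birth. The multipliers involve only members of smaller depth. These members, evaluated at both $\xi$ and $\xi^\kappa$, form a scheme of smaller depth with inputs $\xi,\xi'$.

We may therefore apply (ii) for each $\kappa$. Dominated convergence gives a deterministic matrix $\Gamma$ with $N^{-1}\sum_k\mathbb E|\Gamma_k-\Gamma|\to0$.

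Since $\mathbb E\Gamma_k=\operatorname{Cov}Z_{\ell,k}$, the matrix $\Gamma$ is a rotation-invariant covariance. By (ii), it vanishes between members of different origin. For two members born in the same plane, unitarity lets us compute it in that plane, using the induction hypothesis. Hence $\Gamma=\operatorname{Cov}Z_\ell$.

Finally take $\psi(z)=e^{itw\cdot z}$ and solve the resulting differential equation in $t$. This gives
$$|\mathbb Ee^{iw\cdot Z_{\ell,k}}-e^{-w\cdot\Gamma w/2}|\le|w|^2\,\mathbb E|\Gamma_k-\Gamma| .$$
The right side vanishes uniformly outside a set of $o(N)$ indices. With the moment bounds, this proves (i). ∎

## 4 Independence of the intensities

We will resample the source by a diffusion that keeps the data fixed. The expected value of an observable after a long time depends only weakly on the starting point. In Sections 4.2–4.4 we show that fields with such weak dependence carry no signal about the source. In Section 4.5 we turn this into an entropy bound.

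### 4.1 A smoothed source and detector

Fix $0<\sigma<1$ and put $\rho=\sqrt{1-\sigma^2}$. Replace the source by $X=\rho\alpha+\sigma G$, with $G$ standard complex Gaussian. Let $\mu$ be the density of one entry. The function $\nabla\ln\mu$ is admissible, because the derivatives of $\mathbb E[\alpha_a\mid X_a=x]$ are multiples of cumulants of a bounded variable.

We can realise $X$ as $\Psi(\xi^0)$, entry by entry, with $\Psi$ admissible and $\xi^0$ an input. As in [19], take for $\Psi$ the flow from $r=0$ to $r=\rho$ of
$$\frac{dx}{dr}=\frac{\mathbb E[\alpha_a\mid r\alpha_a+\sqrt{1-r^2}\,G_a=x]-rx}{1-r^2}.$$
This velocity field transports the law of $r\alpha_a+\sqrt{1-r^2}\,G_a$, and it is admissible uniformly in $r\le\rho$.

Pixel $(\ell,k)$ reports a point $Y_{\ell k}\in\mathbb R/\mathbb Z$ with density
$$p_\ell(y\mid A)=\theta_\ell\,\nu(y-\chi(|A|^2))+(1-\theta_\ell)\,\nu(y-\tfrac34),\qquad A=(U_\ell X)_k .$$
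Here $\nu$ is a smooth positive density, and $\chi:[0,\infty)\to[0,\frac12]$ is smooth and eventually constant. We generate $Y_{\ell k}$ by evaluating the inverse distribution function at $\exp(-|(U_\ell\xi^\ell)_k|^2)$, where $\xi^\ell$ is a new input. This is a rotation-invariant function with bounded derivatives.

Let $\bar p_\ell$ be the average of $p_\ell(\cdot\mid A)$ over a standard complex Gaussian $A$. Our aim is to bound the relative entropy:
$$D\Big(\operatorname{law}Y\,\Big\|\,\prod_\ell\bar p_\ell^{\otimes N}\Big)=o(N).\tag{3}$$

Given $Y$, the source has a density $\pi_Y$ with logarithmic gradient
$$b(x)=(\nabla\ln\mu)(x)+\sum_{\ell\ge1}U_\ell^*\,(\nabla_A\ln p_\ell)(Y_\ell\mid U_\ell x).\tag{4}$$
The map $b$ is $C$-Lipschitz and $b(0)=0$.

### 4.2 Messages

The *data* of plane $\ell\ge1$ are $\omega_\ell=Y_\ell$. The data $\omega_0$ of the source plane are finitely many further inputs, which will drive the diffusion.

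We define *messages* recursively. The vector $X$ is a message from plane 0. Let $h^1,\dots,h^n$ be messages from planes other than $\ell$. A vector $V$ is *local in plane $\ell$* if, entry by entry,
$$U_\ell V=F(\omega_\ell,U_\ell h^1,\dots,U_\ell h^n)\quad(\ell\ge1),$$
$$V=F(\omega_0,X,h^1,\dots,h^n)\quad(\ell=0).$$
Here $F$ is admissible, with rotations acting trivially on $Y$. Such a vector is a *message from plane $\ell$* if the derivatives of $F$ in the $n$ message arguments have mean zero in the limit law. We call linear combinations of the $h^i$ *incoming fields*.

To see that the limit law exists, we embed the messages in a scheme. Let $\mathcal N_\ell$ be the span of the members born in plane $\ell$ and the inputs introduced above for that plane. Inductively, every message from plane $\ell$ lies in $\mathbb CX+\mathcal N_\ell$:

- For $\ell=0$, substitute $X=\Psi(\xi^0)$. Subtracting suitable multiples of the inputs of plane 0 leaves a function all of whose mean derivatives vanish. So the message lies in $\mathcal N_0$. In particular $X\in\mathcal N_0$.
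- For $\ell\ge1$, substitute the expression for $Y_\ell$. It then suffices to subtract multiples of $X$ and $\xi^\ell$.

Every local vector is a message plus an incoming field. Conversely, a sum of messages is local in every plane. Hence *sums of messages are closed under admissible entrywise operations in any plane*.

Write $\langle V,V'\rangle=\lim N^{-1}\mathbb E\sum_kV_k\overline{V'_k}$, with seminorm $\|\cdot\|$. It can be evaluated in the limit law of any plane. The spaces $\mathcal N_\ell$ are mutually orthogonal, by Gaussian integration by parts. Decompose a message as
$$h=s(h)X+g(h),\qquad s(h)=\langle h,X\rangle .$$
The noise parts $g(h)$ are orthogonal to $X$, and those from different planes are orthogonal to each other.

In the limit law of plane $\ell$, let $S$ and $\omega$ denote the values of $X$ and of the data. For $\ell=0$, $S$ has density $\mu$ and is independent of $\omega$. For $\ell\ge1$, $S$ is standard complex Gaussian and $\omega$ has density $p_\ell(\cdot\mid S)$. In both cases Proposition 3 shows that *the noise parts of the incoming fields are jointly circular Gaussian and independent of $(S,\omega)$*.

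From now on $\nabla$ is the Jacobian with respect to $X$ **with all data held fixed**. Define the *energy*
$$\mathcal E(V)=\lim\frac1{2N}\mathbb E|\nabla V|^2 .$$
For a message from plane $\ell$, the Jacobian is a sum of words starting in plane $\ell$, plus an empty word when $\ell=0$. By Proposition 3(ii), incoming fields $e,e'$ of plane $\ell$ satisfy
$$U_\ell\nabla e\,\nabla e'^{\mathsf T}U_\ell^*=\mathcal E(e,e')+\text{diffuse}.$$
Here $\mathcal E(\cdot,\cdot)$ is a positive semidefinite Hermitian form, and messages from different planes are orthogonal for it.

Let $V$ be local in plane $\ell$. Choose a basis $e_i$ of its incoming fields that is orthogonal for both $\langle\cdot,\cdot\rangle$ and $\mathcal E$, with $\|e_i\|\in\{0,1\}$. Express $F$ in this basis. The chain rule and Proposition 3 give
$$2\mathcal E(V)=\mathbb E|\partial_SF|^2+\sum_i\mathcal E(e_i)\,\mathbb E|\partial_iF|^2,\tag{5}$$
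where the first term occurs only for $\ell=0$. The cross terms vanish because they involve only diagonal blocks of diffuse matrices.

Formula (5) also holds when $V\in\mathbb R^N$ is the vector of values of a real, rotation-invariant $F$ with bounded derivatives. We call such vectors local too.

### 4.3 Fields of small energy

For $\beta>0$, let $t_\ell(\beta)$ be the least constant such that every message from plane $\ell$ satisfies
$$|s(h)|^2\le t_\ell(\beta)\big(\|g(h)\|^2+\beta\mathcal E(h)\big).\tag{6}$$
This constant is finite. Indeed, if $s(h)=1$, integration by parts under $\pi_Y$ gives
$$\mathbb E[(h-X)\cdot b(X)]=2N-\mathbb E\operatorname{tr}\nabla h,$$
so $1\le C\|g(h)\|+\sqrt{\mathcal E(h)}$, with $C$ independent of $h$.

The function $t_\ell(\beta)$ is nonincreasing. Put
$$t_\ell=\lim_{\beta\to\infty}t_\ell(\beta),\qquad\tau=\sum_{\ell=0}^Lt_\ell,\qquad u_\ell=\tau-t_\ell .$$
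Thus $t_\ell$ is the best signal-to-noise ratio of a message of negligible energy from plane $\ell$. By Cauchy–Schwarz and the two orthogonality properties, incoming fields of plane $\ell$ satisfy (6) with the constant $u_\ell(\beta)=\sum_{\ell'\ne\ell}t_{\ell'}(\beta)$.

**Lemma 4.** *Let $V$ be local in plane $\ell$, and let $\eta>0$ be small. In the limit law, let $\mathcal F$ be generated by $\omega$ and the unit basis fields with $\mathcal E(e_i)\le\eta$.*

*(i) Conditioning $S$ on $\mathcal F$ is equivalent to conditioning on $\omega$ and $\sqrt u\,S+z$. Here $z$ is standard complex Gaussian and independent of $(S,\omega)$, and $u\le u_\ell+o(1)$ as $\eta\to0$.*

*(ii) $\|V-\mathbb E[V\mid\mathcal F]\|^2\le C\,\mathcal E(V)/\eta$.*

*Both bounds are uniform in $V$.*

*Proof.* Basis fields of norm zero vanish in the limit law. The others form a vector $e=sS+g$, where $g$ has covariance $1-ss^*$. Write $e=(e',e'')$ and $s=(s',s'')$, where $e'$ contains the fields of energy at most $\eta$. Applying (6) to the incoming field $s'^*e'$ gives
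$$|s'|^2\le u_\ell(\beta)\,(1-|s'|^2+\beta\eta).$$
Take $\beta=\eta^{-1/2}$. Then $u=|s'|^2/(1-|s'|^2)\le u_\ell+o(1)$. Moreover
$$(1+u)s'^*e'=uS+\sqrt u\,z,\tag{7}$$
and the components of $e'$ orthogonal to $s'$ are independent noise. This proves (i).

The law of $S$ given $\mathcal F$ satisfies a Poincaré inequality with a uniform constant. For $\ell\ge1$, it is a Gaussian of variance at most 1, multiplied by a function bounded above and below.

For $\ell=0$, it is a mixture, indexed by the unit amplitude $\alpha$, of Gaussians of variance at most $\sigma^2$. Their pairwise $\chi^2$-divergences are at most $e^{8/\sigma^2}$. Hence $(\mathbb E_\alpha f-\mathbb E_{\alpha'}f)^2\le e^{8/\sigma^2}\operatorname{Var}_\alpha f$, and the inequality follows from the law of total variance.

Given $S$ and $\mathcal F$, the vector $e''$ is Gaussian with mean $(1+u)s''(S-s'^*e')$ and a fixed covariance at most 1. Since $u$ is bounded, the pair $(S,e'')$ given $\mathcal F$ also has a uniform Poincaré constant. By (5), the mean square gradient of $F$ in these variables is at most $2\mathcal E(V)/\eta$. This proves (ii). ∎

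### 4.4 The signal-to-noise ratios vanish

Let $m_\ell(u)$ be the minimum mean square error for estimating $S$ from $\omega$ and $\sqrt u\,S+z$ in plane $\ell$. In Appendix B we prove
$$m_0(u)\ge\frac{1-e^{-2u}}{2u},\qquad m_\ell(u)\ge\frac{1-\theta_\ell}{1+u}+\frac{\theta_\ell}{1+2u}\quad(\ell\ge1).\tag{8}$$
Expressions at $u=0$ are understood by continuity.

**Proposition 5.** *If $\theta\le1$, then $\tau=0$.*

*Proof.* Suppose $t_\ell>0$. For large $\beta$, choose a message $h$ from plane $\ell$ with
$$s(h)=1,\qquad\|g(h)\|^2+\beta\mathcal E(h)\le1/t_\ell+1/\beta .$$
Apply Lemma 4 with $\eta=\beta^{-1/2}$. As $\beta\to\infty$, the message $h$ comes within $o(1)$ of being $\mathcal F$-measurable. Combine it with (7) to form the estimator
$$\frac{t_\ell h+uS+\sqrt u\,z}{1+t_\ell+u}.$$
The variables $S$, $g(h)$ and $\sqrt u\,z$ are orthogonal. Hence
$$m_\ell(u)\le\frac1{1+t_\ell+u}+o(1),\qquad u\le u_\ell+o(1).$$
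Insert (8) and pass to a limit point $u\le u_\ell$.

For $\ell\ge1$ we obtain
$$\frac{t_\ell}{1+\tau}\le\frac{t_\ell}{1+t_\ell+u}\le\frac{\theta_\ell u}{1+2u}\le\frac{\theta_\ell\tau}{1+2\tau}.$$
For $\ell=0$ we obtain $t_0\le u\coth u-1\le u_0\coth u_0-1$. The resulting bounds on $t_\ell$ hold trivially when $t_\ell=0$. Summing over $\ell\ge1$ and using $\theta\le1$, we find
$$2u_0\le x:=\frac{2\tau(1+\tau)}{1+2\tau},\qquad1+\tau\le\frac{2u_0}{1-e^{-2u_0}}\le\frac{x}{1-e^{-x}} .$$
If $\tau>0$, then $x=\sinh\ln(1+2\tau)>\ln(1+2\tau)$. So $1-e^{-x}>2\tau/(1+2\tau)$, and $x/(1-e^{-x})<1+\tau$. This is a contradiction. ∎

### 4.5 The entropy bound

The product measure in (3) satisfies a logarithmic Sobolev inequality with a constant independent of $N$, by bounded perturbation and tensorisation [20]. It therefore suffices to show that the relative Fisher information is $o(N)$.

Fix $\ell\ge1$ and put
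$$\phi(y,A)=\partial_y\ln\frac{p_\ell(y\mid A)}{\bar p_\ell(y)},\qquad\phi_k(x)=\phi(Y_{\ell k},(U_\ell x)_k).$$
The function $\phi$ is bounded, and $\mathbb E[\phi(\omega,S)\mid\omega]=0$ in the limit law. Response $\ell$ contributes
$$\Phi=\sum_k\mathbb E\big(\mathbb E[\phi_k(X)\mid Y]\big)^2$$
to the relative Fisher information.

Let $P_T$ be the semigroup of the diffusion $dX_t=b(X_t)\,dt+\sqrt2\,dB_t$ on $\mathbb R^{2N}$, started at $X_0=X$. It is reversible for $\pi_Y$. The spectral theorem gives
$$\Phi\le\sum_k\mathbb E[\phi_k\,P_T\phi_k],\qquad\sum_k\mathbb E|\nabla P_T\phi_k|^2\le\frac{CN}{T}.\tag{9}$$

Run the Euler approximation with $j$ steps, starting at $X$. Let $V_k$ be the average of $\phi_k$ at the end points of $j$ independent runs. By (4) and the closure property in Section 4.2, $V$ is local in plane $\ell$. We claim that
$$\sum_k\mathbb E\big(|V_k-P_T\phi_k|^2+|\nabla V_k-\nabla P_T\phi_k|^2\big)\le\frac{C_TN}{j}.\tag{10}$$

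The Jacobians of $b$ and of $(\phi_k)_k$ are bounded in operator norm and $C$-Lipschitz in Frobenius norm. Also $\mathbb E|X_t-X_{t'}|^2\le C_TN|t-t'|$. Gronwall's lemma bounds the mean square error of the Euler path by $C_TN/j$. A second application gives the same bound for its Jacobian, since the exact Jacobian solves $\dot M=\nabla b(X_t)M$ and has operator norm at most $e^{CT}$. Averaging $j$ runs leaves a total variance of at most $C_TN/j$. This proves (10).

Choose $j$ so large that $C_T/j\le1/T$. Then $\mathcal E(V)\le C/T$. Since $V$ is bounded, (9), (10) and Lemma 4 give
$$\limsup_N\frac\Phi N\le\mathbb E[V\phi]+\frac C{\sqrt T}\le\frac C{\sqrt{T\eta}}+C\,\mathbb E\big|\mathbb E[\phi\mid\omega,\sqrt u\,S+z]\big| .$$
By Proposition 5, $u\to0$ as $\eta\to0$, uniformly in $V$. The law of $(S,\omega,\sqrt u\,S+z)$ then converges in total variation to that of $(S,\omega,z)$, so the last term vanishes. Letting $T\to\infty$ and then $\eta\to0$ proves (3).

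### 4.6 Removing the smoothing

Marton's inequality [21] says that a law on $n$ coordinates, at relative entropy $D$ from a product law, can be coupled to it with at most $\sqrt{nD/2}$ expected disagreements. By (3), $Y$ can thus be coupled with $o(N)$ expected disagreements to the output of the same detector on the ideal record $J^*$.

Fix $\epsilon>0$ and put $\Lambda=1/\epsilon$. Choose $\chi$ with $|2\Lambda\chi(I)-\min(I,\Lambda)|\le\epsilon$. Let $\psi$ be continuous on $\mathbb R/\mathbb Z$, with $\psi(y)=2\Lambda y$ on $[0,\frac12]$ and $\psi(\frac34)=-1$.

All intensities have second moment at most 2. So if $\nu$ is narrow enough, applying $\psi$ to a reading recovers its record entry with mean error at most $4\epsilon$, in both models. Replacing $X$ by $\alpha$ changes an entry by at most $4\sigma$ in mean.

Gluing the couplings gives mean $\ell^1$ distance at most $(8\epsilon+4\sigma)LN+o(N)$ between $J$ and $J^*$. Since $\epsilon$ and $\sigma$ are arbitrary, Theorem 1 is proved. ∎

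## 5 Entropy, keys and unpredictability

### 5.1 Entropy and key length

A *detector* maps each read intensity independently to a finite alphabet. Its transition probabilities must be continuous at almost every intensity. This allows shot noise, saturation and quantisation.

Let $Y_\circ$ be the output for an exponential intensity. We assume that each letter has positive probability. In this section $Y$ denotes all readings of the source $\alpha$, together with the public set $R$ of read pixels.

As in [1], perturb each phase independently by an amount uniform on $(-q,q]$. Let $\hat Y$ be a second reading of the same pixels, with fresh detector noise. Let $(Y_\circ,\hat Y_\circ)$ be the readings of $|G|^2$ and $|\hat G|^2$, where $(G,\hat G)$ is circular Gaussian with unit variances and correlation $\sin q/q$.

**Theorem 6.** *Assume delocalised challenges and $\theta\le1$.*

*(i) $H(Y\mid R)=\theta NH(Y_\circ)+o(N)$, and $-N^{-1}\ln P(Y\mid R)\to\theta H(Y_\circ)$ in probability.*

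*(ii) For every $0<r<\theta\,\mathbf I(Y_\circ;\hat Y_\circ)$, a key of $rN$ nats can be derived from $Y$ and recovered from $\hat Y$ and public helper data. The error probability tends to zero, as does the statistical distance of the key from uniform given all public data.*

*(iii) For $q=0$, that is, with detector noise only, no higher rate is possible.*

*Proof.* (i) By Theorem 1 and almost-everywhere continuity, $Y$ can be coupled to ideal readings $Y^*$ with $o(N)$ expected disagreements. Fano's inequality gives $H(Y)=H(Y^*)+o(N)$. The product law $P^*$ of $Y^*$ also satisfies $\mathbb E\ln P^*(Y)=-H(Y^*)+o(N)$. Hence $\mathbb E\ln(P/P^*)(Y)=o(N)$.

The negative part of this logarithm has mean at most 1, so the logarithm is $o(N)$ in $L^1$. The coupling and the law of large numbers for $\ln P^*(Y^*)$ now give (i), after subtracting the contribution of $R$.

(ii) Let $f$ be bounded and Lipschitz, and consider $N^{-1}\sum_kf((U_\ell\alpha)_k,(U_\ell\hat\alpha)_k)$. Its mean tends to $\mathbb Ef(G,\hat G)$, because Lindeberg's condition holds outside $o(N)$ rows. Its variance is $O(1/N)$, by the Poincaré inequality for the phases and their perturbations. So the empirical law of the pairs of readings converges in probability to the law of $(Y_\circ,\hat Y_\circ)$.

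With probability tending to 1, $Y$ therefore lies in a list of $\exp(\theta N[H(Y_\circ\mid\hat Y_\circ)+\epsilon])$ strings determined by $\hat Y$. Publish a universal hash of $Y$ of length $\theta N[H(Y_\circ\mid\hat Y_\circ)+2\epsilon]$. It identifies $Y$ in the list with probability tending to 1.

By (i), $P(Y\mid R)\le\exp(-\theta N[H(Y_\circ)-\epsilon])$ outside an event of vanishing probability. The leftover hash lemma [22] then gives a key of length $\theta N[\mathbf I(Y_\circ;\hat Y_\circ)-4\epsilon]$ with the stated secrecy.

(iii) For $q=0$, the pair of readings is itself the output of a detector. The entropy formula, whose proof does not need positive letter probabilities, gives $\mathbf I(Y;\hat Y\mid R)=\theta N\mathbf I(Y_\circ;\hat Y_\circ)+o(N)$. This mutual information bounds the key length, up to $o(N)$ [23]. ∎

The coupling also covers bit strings in which each pixel affects a bounded number of bits, such as binarised Gabor coefficients with a truncated window. Their entropy equals that for independent pixels, up to $o(N)$.

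To compare with the source bound of [1], put $Q=\sin^2q/q^2$. Given $|G|^2=I$, the variance of $|\hat G|^2$ is $2Q(1-Q)I+(1-Q)^2$. Bounding the conditional entropy by that of a Gaussian gives, as $q\to0$,
$$\mathbf I(|G|^2;|\hat G|^2)\ge\ln\frac\pi q-\frac12\Big(\ln\frac{4\pi^3}3-1-\gamma\Big)-o(1),$$
where $\gamma$ is Euler's constant. For small $q$ and a sufficiently fine detector, one complete image therefore yields a key within 1.55 bits per region of the source bound.

### 5.2 Unpredictability

**Theorem 7.** *Assume delocalised challenges and $\theta<1$. An attacker knows $Y$ and any function $K$ of $(\alpha,Y)$ with $H(K)=o(N)$.*

*(i) Let $U_{L+1}$ be a further challenge for which (1) remains true. Let $B_1,\dots,B_N$ be the readings of its response by any detector. Then $N^{-1}\sum_k\mathbf I(B_k;Y,K)\to0$.*

*(ii) Every estimate $c=c(Y,K)$ with $|c|^2=N$ satisfies $\mathbb E|c^*\alpha/N|^2\to0$.*

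*Proof.* (i) Let $Y'$ retain each $B_k$ independently with probability $1-\theta$. The entropy argument of Theorem 6 allows a different detector for each response, so it applies to $(Y,Y')$. It gives $H(Y'\mid Y)=\sum_kH(Y'_k)-o(N)$. Hence
$$(1-\theta)\sum_k\mathbf I(B_k;Y,K)\le\sum_kH(Y'_k)-H(Y'\mid Y)+H(K)=o(N).$$

(ii) Choose $U_{L+1}$ Haar distributed and independent of everything else. Then (1) holds in probability, so (i) holds on average over $U_{L+1}$. Let $B_k$ be the sign of $|(U_{L+1}\alpha)_k|^2-\ln2$, and define $B_k^c$ in the same way from $c$. Outside $o(N)$ indices, the $B_k$ are asymptotically unbiased. By (i) and Pinsker's inequality, $N^{-1}\sum_k\mathbb EB_kB_k^c\to0$.

Given $c$ and $\alpha$, the two amplitudes are asymptotically Gaussian with correlation of modulus $r=|c^*\alpha|/N$, uniformly in $r$. The Laguerre expansion gives $\mathbb E[B_kB_k^c\mid c,\alpha]=\sum_{n\ge1}a_n^2r^{2n}+o(1)$, with $|a_1|=\ln2$. Thus $\mathbb Er^2\to0$. ∎

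## 6 Summary

We have studied a source of $N$ random phases, observed at randomly chosen pixels through a fixed number of delocalised unitary challenges. Our results are:

- The intensities are asymptotically independent exponentials, in mean distance per pixel, exactly when the expected number of read pixels is at most $N$. Delocalisation is necessary.
- In this range, the entropy per pixel of finite-resolution readings is that of a single exponential pixel, and the corresponding key rate is achievable.
- Strictly below the threshold, the readings predict neither a new delocalised response nor the source.

The proof gives no convergence rate and no convergence in total variation. It does not cover oversampled images. We have not shown that the key rate is optimal for $q>0$, or that the source can be recovered when $\theta>1$.

## Appendix A: Proof of Lemma 2

We use induction on $m$; the case $m=0$ is the hypothesis. For a matrix of bounded operator norm, the sum of squared block norms in any row or column is bounded. We use this throughout.

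Write $W=M_0D_1R$ and put $G_{ab}=|W_{ab}|^2W_{ab}$. The row and column sums of $|G_{ab}|$ are bounded, so $G$ has bounded operator norm. We have
$$\sum_{a,b}|W_{ab}|^4=\operatorname{tr}(W^{\mathsf T}G)=\sum_cd^1_c\cdot v_c,\qquad v_c=(M_0^{\mathsf T}GR^{\mathsf T})_{cc}.$$
The $v_c$ are bounded. Therefore
$$\mathbb E\sum_{a,b}|W_{ab}|^4\le C\sum_c|\mathbb Ed^1_c|+C\Big(N\sum_c\operatorname{Var}v_c\Big)^{1/2}.$$
The first term is $o(N)$. By the Gaussian Poincaré inequality and the Lipschitz hypothesis, it remains to prove, for each $j$, that
$$\sum_{c,e}\mathbb E|\partial v_c/\partial d^j_e|^2=o(N).$$
The derivative acts on $R$ or on $G$.

*Derivative of $R$.* For $j\ge2$, write $R=R'D_jR''$ and $B=M_0^{\mathsf T}GR''^{\mathsf T}$. The contribution is at most
$$C\sum_{c,e}|B_{ce}|^2|R'_{ce}|^2\le CN\sqrt{\delta(R')}.$$
Its expectation is $o(N)$, since $R'$ is diffuse by induction.

*Derivative of $G$.* Write $W=W'D_jW''$. Then
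$$|\partial G_{ab}/\partial d^j_e|\le C|W_{ab}|^2|W'_{ae}||W''_{eb}|.$$
The map $G\mapsto(v_c)_c$ is bounded in Frobenius norm. The contribution is thus at most
$$C\sum_{a,e}|W'_{ae}|^2H_{ae},\qquad H_{ae}=\sum_b|W_{ab}|^4|W''_{eb}|^2 .$$
The matrix $H$ is nonnegative with bounded row sums, so $\sum H_{ae}^2\le CN$. By Cauchy–Schwarz the contribution is at most $CN\sqrt{\delta(W')}$. Its expectation is $o(N)$, since $W'$ is diffuse by induction. ∎

## Appendix B: The estimation bounds (8)

**A uniform phase.** Let $m(x)$ be the minimum mean square error for a uniform unit amplitude $\alpha$, given $w=\sqrt x\,\alpha+z$. We claim that
$$m(x)\ge\frac{1-e^{-2x}}{2x}.\tag{11}$$
Put $r=x|w|^2$, and let $\mathcal I_0,\mathcal I_1$ be the modified Bessel functions at $2\sqrt r$. The density of $w$ relative to the standard complex Gaussian is $e^{-x}\mathcal I_0$, and $|\mathbb E[\alpha\mid w]|=\mathcal I_1/\mathcal I_0$. Writing $\mathbb E_0$ for the Gaussian average, we get
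$$m(x)=e^{-x}\,\mathbb E_0\frac{\mathcal I_0^2-\mathcal I_1^2}{\mathcal I_0},\qquad\mathbb E_0r^n=n!\,x^n .$$
Let $P(r)=\sum_{j\text{ even}}r^j/(j!(j+1)!)$. Then $\mathbb E_0P=\sinh x/x$. So (11) follows once we show that $\mathcal I_0P\le\mathcal I_0^2-\mathcal I_1^2$.

We compare the coefficients of $r^n/n!^2$. On the right, Vandermonde's identity gives the Catalan number $C_n=\binom{2n}n-\binom{2n}{n-1}$. On the left we get
$$\frac1{n+1}\sum_{j\text{ even}}\binom nj\binom{n+1}{n-j}=\frac{[t^n]\{(1+t)^{2n+1}+(1+t)(1-t^2)^n\}}{2(n+1)}\le\frac{(2n+1)C_n+\binom n{\lfloor n/2\rfloor}}{2(n+1)} .$$
The last binomial coefficient counts the symmetric Dyck paths of length $2n$, so it is at most $C_n$. The left coefficient is therefore at most $C_n$, which proves (11).

**A camera plane.** The datum $\omega$ can be generated from a coin of bias $\theta_\ell$ and, on heads, the modulus $|S|$. Revealing these can only decrease the error. On tails the error is $1/(1+u)$. On heads, (11) shows that it is
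$$\mathbb E\big[|S|^2m(u|S|^2)\big]\ge\frac{1-\mathbb Ee^{-2u|S|^2}}{2u}=\frac1{1+2u}.$$
This is the second bound in (8).

**The source plane.** Let $u'=\rho^2u/(1+\sigma^2u)\le u$. Conditioning first on $\alpha$ gives
$$m_0(u)=\frac{\sigma^2}{1+\sigma^2u}+\frac{\rho^2\,m(u')}{(1+\sigma^2u)^2}.$$
Rearranging and using (11),
$$(1+u)\big(1-um_0(u)\big)=(1+u')\big(1-u'm(u')\big)\le\tfrac12(1+u')(1+e^{-2u'}).$$
The right side has derivative $\frac12[1-(1+2u')e^{-2u'}]\ge0$, so we may replace $u'$ by $u$. This gives the first bound in (8). ∎
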